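# An Iterative Interior-Point LP Algorithm with Almost-Linear Arithmetic Cost per Iteration for Matrices with Bounded Subdeterminants

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the arithmetic cost of interior-point methods that use iterative linear solvers on the linear program $\min\{c^Tx: Ax=b,\ x\ge0\}$. We assume that $A\in\mathbb Z^{m\times n}$ has full row rank and that its subdeterminants are at most $\Delta$ in absolute value. Fix $\eta>0$. The bounds below omit a factor $\Delta^{C}$, where $C$ depends on $\eta$. After $O(n^\eta)$ initial products with $A$ and $A^T$, a preconditioner that reduces the condition number of $AD^2A^T$ to at most 2 can be built and applied in $O(n^{1+\eta})$ operations, for every positive diagonal $D$. The same bound holds for finding and inverting a maximum weight basis. Consequently, a solvable program whose vectors $b,c$ are integral and bounded by $U\ge2$ can be solved exactly in $O(n^\eta\,\mathrm{nnz}(A)+n^{3/2+\eta}\log U)$ operations. The algorithms are randomized and use exact real arithmetic. They require neither a graph representation nor a decomposition theorem for $A$.

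**Keywords:** Linear programming, interior-point methods, normal equations, preconditioning, maximum weight basis, bounded subdeterminants, circuits.

**AMS subject classification:** 65F08, 68W20, 90C05, 90C51.

## 1 Introduction

We are concerned with the linear programming (LP) problem

$$\min\{c^Tx: Ax=b,\ x\ge0\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$ has full row rank. Most of the work of a primal-dual interior-point (IP) method for (1) goes into the normal equations

$$AD^2A^Tz=p,\tag{2}$$

in which the positive diagonal matrix $D$ changes at every iteration and may be arbitrarily ill-conditioned.

Monteiro and O'Neal [17] analyzed an IP method that solves (2) iteratively, using the maximum weight basis preconditioner of [19, 21]. By [18], the preconditioned matrix has condition number at most $\varphi_A^2$, where $\varphi_A$ is the largest value of $\|B^{-1}A\|_F$ over the bases $B$ of $A$. An outer iteration then costs $O(n\max\{m\varphi_A\log(n\varphi_A),m^2\})$ operations. For network flow problems the cost drops to $O(m^{1/2}n^{3/2}\log n)$. There $\varphi_A$ is small, and moreover a basis is a tree, which is easy to find and to invert.

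For networks, (2) can now be solved in nearly linear time [22]. This led to IP methods with exponent $3/2$ [9], and minimum cost flows can now be found in almost linear time [4]. These results work with a graph, and some mild generalizations of Laplacian systems are as hard as arbitrary systems [14].

Without a graph, the known bounds are much larger. Up to logarithmic factors, general LP algorithms need matrix multiplication time [7, 26] or $O(mn+m^{2.5})$ operations [3]. The first-order method of [8], designed for matrices of small circuit imbalance, takes a number of gradient steps that grows like $n^{3/2}m^2$. All of these bounds are at least quadratic when $m=\Theta(n)$, even for sparse $A$.

We show that a bound on the subdeterminants can replace the graph. For fixed $\Delta$ and $\eta$, and after $O(n^\eta)$ initial products with $A$ and $A^T$, an entire IP iteration costs $O(n^{1+\eta})$ operations, including the construction of the preconditioner. Sparse programs with polynomially bounded integer data are therefore solved in $O(n^{3/2+\eta})$ operations. For general fixed $\Delta$ and $m=\Theta(n)$, we know of no earlier subquadratic bound for (1) or (2). Our algorithms are randomized, and we count exact arithmetic operations.

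The main step is to *compress* a simplex tableau, that is, to turn a few matrix-vector products with it into a multiplication routine of almost linear length. Fast compression yields fast elimination and preconditioning. These allow us to find many disjoint circuits in the kernel. Such circuits, found in small random submatrices, in turn compress a much larger matrix. This closes an induction on the size.

The closest earlier work on fast products is [1], which treats matrices of bounded VC-dimension with quadratic preprocessing and a polynomial saving per product. Near-minimum circuits of totally unimodular matrices were counted in [13] by means of Seymour's decomposition; see [23] for recent bounds. The girth of matroids over finite fields is studied in [10], and short cycle decompositions of graphs in [5]. Alternating elimination with recompression goes back to superfast Toeplitz solvers [2]. Other borrowed techniques are credited where they are used.

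Section 1.1 fixes the notation. Section 2 defines the class of matrices, states the results and reduces them to three propositions. Section 3 contains the proofs, and Section 4 discusses what remains open.

### 1.1 Terminology and Notation

Script letters denote index sets, and $F_{\mathcal I\mathcal J}$ is the corresponding submatrix of $F$. The numbers of nonzero entries of a vector and of a matrix are $\|x\|_0$ and $\mathrm{nnz}(F)$. We write $e$ for the all-ones vector, $x\circ s$ for the componentwise product, and $D=\mathrm{Diag}(d)$. The *size* of a matrix is its number of rows plus its number of columns. An *approximate inverse* of $H\succ0$ is a symmetric matrix $P$ with $\frac12H^{-1}\preceq P\preceq H^{-1}$.

Let $V\subseteq\mathbb R^{\mathcal E}$ be a subspace and let $\mathcal X\subseteq\mathcal E$. The *projection* of $V$ on $\mathcal X$ is $V_{\mathcal X}=\{x_{\mathcal X}:x\in V\}$. The *restriction* is $V|\mathcal X=\{x_{\mathcal X}:x\in V,\ x_{\mathcal E\setminus\mathcal X}=0\}$. A *circuit* is a nonzero vector of $V$ with inclusion-minimal support.

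An *operation* is an exact real arithmetic operation, a square root, a comparison, a memory access, or the drawing of a uniform or normal random number. We round only polynomially bounded numbers to integers, which can be done by bisection. A *program* for $F$ is a pair of linear straight-line programs that evaluate $v\mapsto Fv$ and $u\mapsto F^Tu$. Its *length* is the number of instructions.

Two constants $\eta\in(0,1)$ and $c_0>0$ are fixed throughout. "With high probability" means with probability at least $1-n^{-c_0}$, where $n$ refers to the input matrix $A$. The symbol $O_\Delta(\cdot)$ hides a factor $C\Delta^C$, with $C$ depending only on $\eta$ and $c_0$. The integer $\Delta\ge1$ is given to the algorithms.

## 2 Main Results

Section 2.1 introduces the matrices that we treat, and Section 2.2 states the results on the normal equations. Section 2.3 describes the induction behind them. Section 2.4 gives the IP algorithm.

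### 2.1 Preliminaries

A set $\mathcal B\subseteq\mathcal E$ is a *basis* for $V$, with *nonbasic set* $\mathcal N=\mathcal E\setminus\mathcal B$, if

$$V=\{x: x_{\mathcal B}+Fx_{\mathcal N}=0\}$$

for some matrix $F$, called its *tableau*. For $V=\ker A$ we have $F=B^{-1}A_{\mathcal N}$, where $B=A_{\mathcal B}$. Every other basis arises by exchanging sets $\mathcal I\subseteq\mathcal B$ and $\mathcal J\subseteq\mathcal N$ for which $G=F_{\mathcal I\mathcal J}$ is nonsingular. This *pivot* changes the tableau as follows:

$$\begin{pmatrix}G&F_{12}\\F_{21}&F_{22}\end{pmatrix}\longmapsto
\begin{pmatrix}G^{-1}&G^{-1}F_{12}\\-F_{21}G^{-1}&F_{22}-F_{21}G^{-1}F_{12}\end{pmatrix}.\tag{3}$$

Given weights $d>0$, a *maximum weight basis* is the result of selecting independent columns of $[I\ F]$ greedily, in order of decreasing weight. It maximizes $\prod_{i\in\mathcal B}d_i$ over all bases.

**Definition 2.1** A subspace is *$\Delta$-integral* if the entries of each of its tableaux have a common denominator that is at most $\Delta$. The denominator may depend on the tableau. A matrix $F$ is *$\Delta$-integral* if $\ker[I\ F]$ is.

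By (3), an integer matrix is $\Delta$-integral exactly when the inverse of each nonsingular square submatrix has a common denominator at most $\Delta$. This holds when all subdeterminants are bounded by $\Delta$. It also holds with $\Delta=2$ for incidence matrices of undirected graphs, whose subdeterminants may be exponential.

**Lemma 2.2** *Let $V\subseteq\mathbb R^{\mathcal E}$ be $\Delta$-integral, and let $\mathcal X\subseteq\mathcal E$.*

*(a) There is a basis **adapted** to $\mathcal X$, meaning that $F_{\mathcal B\setminus\mathcal X,\,\mathcal N\cap\mathcal X}=0$. The blocks of its tableau inside and outside $\mathcal X$ are tableaux of $V|\mathcal X$ and $V_{\mathcal E\setminus\mathcal X}$. The union of any nonbasic sets of these two spaces is a nonbasic set of $V$.*

*(b) Submatrices and transposes of $\Delta$-integral matrices are $\Delta$-integral. So are $V^\perp$, $V|\mathcal X$ and $V_{\mathcal X}$.*

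*(c) The ratio of any two nonzero entries of a circuit, and every entry of a tableau, is at most $\Delta$ in absolute value.*

**Proof:** For (a), start from any basis and pivot on a maximal nonsingular submatrix of the indicated block. By (3), the block becomes zero, and the two tableaux can be read from the equations. A vector of $V$ that vanishes on both nonbasic sets is zero, and the two dimensions add up to $\dim V$. This gives the last claim of (a).

Formula (3) commutes with taking submatrices that contain $G$, and with transposition up to signs. Also, $-F^T$ is a tableau of $V^\perp$. Together with (a), this gives (b).

For (c), let $g$ be a circuit with $g_j\ne0$, and extend $\mathrm{supp}(g)\setminus\{j\}$ to a basis. Then $-g_{\mathcal B}/g_j$ is a column of the tableau, so every nonzero ratio $|g_i/g_j|$ is at least $1/\Delta$. Exchanging $i$ and $j$ gives the upper bound. Every column of a tableau arises from a circuit in this way. ∎

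### 2.2 Solving the Normal Equations

Our first result replaces $A$, which may be dense or given only through products, by a program of almost linear length.

**Theorem 2.3** *Let $A\in\mathbb R^{m\times n}$, $m\le n$, be $\Delta$-integral. A randomized algorithm that uses $O_\Delta(n^\eta)$ products with $A$ and $A^T$, and $O_\Delta(n^{1+\eta})$ further operations, finds with high probability a program of length $O_\Delta(n^{1+\eta})$ for $A$.*

Let $B$ be a maximum weight basis for $d$, with tableau $F$. The preconditioner used in [17] is $T=D_{\mathcal B}^{-1}B^{-1}$, and it gives

$$W:=TAD^2A^TT^T=I+MM^T,\qquad M:=D_{\mathcal B}^{-1}FD_{\mathcal N}.\tag{4}$$

**Theorem 2.4** *Let $A$ be $\Delta$-integral and of full row rank, and suppose that the program of Theorem 2.3 has been computed. For any $d>0$, a randomized algorithm finds with high probability, in $O_\Delta(n^{1+\eta})$ operations:*

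*(a) a maximum weight basis $B$ and a program for $B^{-1}$;*

*(b) programs for approximate inverses of $W$ and of $AD^2A^T$.*

*These programs have length $O_\Delta(n^{1+\eta})$. Hence (2) can be solved to relative accuracy $\epsilon\le1/2$ in the $AD^2A^T$-norm with $O_\Delta(n^{1+\eta}\log\epsilon^{-1})$ operations.*

None of these bounds depends on $d$.

### 2.3 The Recursive Scheme

A graph whose edges outnumber its vertices by a constant factor has a cycle of logarithmic length. The structural fact behind our algorithm is an analogue for matrices.

**Proposition 2.5** *Let $V\subseteq\mathbb R^n$ have dimension $r\ge1$. Suppose that the ratio of any two nonzero entries of a circuit is at most $\Delta$ in absolute value. Then some circuit has $O(\Delta^3(n/r)\log^2(2n))$ nonzero entries.*

We next fix the parameters of the recursion. Let $N=6n$, which bounds the size of every tableau that will occur. Let $t\ge5$ be an integer constant, and put

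$$k=\lceil N^{1/t^2}\rceil,\qquad K=k^t.$$

An $O(1)$ in an exponent always denotes an absolute constant. Other implied constants may depend on $t$ and $c_0$. The symbol $\tilde O(\cdot)$ also hides a power of $\Delta\log N$ whose exponent depends only on $t$.

Only finitely many $\tilde O(1)$ factors occur below, and we assume that

$$\text{each of them is at most }k^{1/4}.\tag{5}$$

If (5) fails, then $N=O_\Delta(1)$, and reading $A$ and using Gaussian elimination meets all the bounds in our theorems.

A program is *short* if its length is at most $K^3$ times the size of its matrix. For $\gamma\ge K^7$, consider the following hypothesis.

**H$(n_0,\gamma)$:** For every $\Delta$-integral matrix of size $n'\le\min\{n_0,N\}$, a short program can be found with high probability from $K^4$ products with the matrix and its transpose, and $\gamma n'$ further operations.

We call this *compressing* the matrix.

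**Proposition 2.6** *Assume H$(n_0,\gamma)$. Let $V\subseteq\mathbb R^{\mathcal E}$, with $|\mathcal E|\le\min\{n_0,N\}$, be $\Delta$-integral and given by a short program for one tableau. With high probability, each of the following can be found in $k^{O(1)}\gamma|\mathcal E|$ operations:*

*(a) a basis adapted to a given set $\mathcal X$, and a short program for its tableau;*

*(b) a maximum weight basis for given $d>0$, a short program for its tableau, and programs of length $k^{O(1)}\gamma|\mathcal E|$ for approximate inverses of $I+MM^T$ and $I+M^TM$, with $M$ as in (4);*

*(c) if $\dim V\ge|\mathcal E|/3$, at least $\dim V/k^3$ circuits with disjoint supports.*

**Proposition 2.7** *For $l\ge2$, H$(2K^l,\gamma)$ implies H$(2K^{l+1},\,k^{O(1)}\gamma+K^{O(1)})$.*

Each step thus gains a factor $K$ in size and loses only a fixed power of the much smaller number $k$ in cost. The length of a short program does not deteriorate at all.

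**Proof of Theorems 2.3 and 2.4:** A matrix of size at most $2K^2$ has at most $K^2$ rows or at most $K^2$ columns. Reading them proves H$(2K^2,K^7)$. Since $K^t\ge N$, at most $t$ applications of Proposition 2.7 give H$(N,\gamma)$ with

$$\gamma=(k^{O(1)})^tK^{O(1)}=K^{O(1)}.$$

As $K\le2^tN^{1/t}$, a large enough $t$ makes $k^{O(1)}\gamma=O(n^\eta)$. This proves Theorem 2.3.

Now $\ker A$ is a restriction of $\ker[I\ A]$. Proposition 2.6(a) provides a tableau for it, which we compress. Part (b) then gives $B$ and an approximate inverse $P$ of $W$. Applying part (a) to $\ker[I\ A]$ with $\mathcal X=\mathcal B$ gives the tableau $B^{-1}[I\ A_{\mathcal N}]$, and hence a program for $B^{-1}$. Finally, $T^TPT$ is an approximate inverse of $AD^2A^T$, and Richardson iteration with it halves the error at each step. ∎

### 2.4 The Iterative IP Algorithm

We use a feasible short-step method (see [25]), together with the correction from [17] that keeps an inexact direction exactly feasible. The dual is represented by its slack $s\in c+(\ker A)^\perp$. The method needs only a short program for one tableau of the $\Delta$-integral space $\ker A$.

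**Algorithm IP**

**Start:** Let $\mu_*>0$ be given, together with feasible $x,s>0$ and $\mu>0$ such that

$$\|x\circ s-\mu e\|\le\mu/4.\tag{6}$$

Set $\sigma=1-1/(10\sqrt n)$.

**While** $\mu>\mu_*$ **do**

1. Set $d_i=\sqrt{x_i/s_i}$ and $u_i=(x_is_i-\sigma\mu)/\sqrt{x_is_i}$ for all $i$.
2. Compute $\mathcal B$, a program for $M$ and an approximate inverse of $W$ by Proposition 2.6(b). List the basic coordinates first.
3. By preconditioned Richardson iteration, find $z$ such that $f=Wz-[I\ M]u$ satisfies $\|f\|\le0.04\sqrt\mu$.
4. Set $h_s=-[I\ M]^Tz$ and $h_x=-u-h_s-(f,0)$.
5. Set $x\leftarrow x+Dh_x$, $s\leftarrow s+D^{-1}h_s$ and $\mu\leftarrow\sigma\mu$.

**end (while)**

Section 3.5 supplies a starting point and a termination procedure, and proves the following result.

**Theorem 2.8** *Let $A$ be $\Delta$-integral and of full row rank. Let $b$ and $c$ be integral, with entries at most $U\ge2$ in absolute value, and suppose that (1) has an optimal solution. Then an exact optimal solution can be found with high probability from $O_\Delta(n^\eta)$ products with $A$ and $A^T$, and $O_\Delta(n^{3/2+\eta}\log U)$ further operations.*

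## 3 Technical Results

Section 3.1 proves Proposition 2.5. Sections 3.2 and 3.3 prove Proposition 2.6, Section 3.4 proves Proposition 2.7, and Section 3.5 proves Theorem 2.8. In Sections 3.1–3.4, the letters $m$ and $n$ refer to the current subproblem.

By adjusting constants, each high-probability event below can be made to fail with probability at most $N^{-c'}$, for any prescribed constant $c'$. A call involves only polynomially many such events, so we argue as if they all hold. The quantities whose expectations we take are polynomially bounded, and the resulting errors are absorbed by the additive terms in our estimates.

### 3.1 Short Circuits and Sampling

We count near-minimum circuits by Maurey's sampling method [20]. We then repeatedly double the length of the shortest circuit, as is done for a different purpose in [13].

**Proof of Proposition 2.5:** Let

$$g=g(V)=\min\{\|x\|_1/\|x\|_\infty:0\ne x\in V\}\in[1,n].$$

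Every vector of $V$ is a sum of circuits that conform to it in sign (see [12]), and $\|\cdot\|_1$ is additive on such a sum. Hence the minimum is attained at a circuit. Let $\mathcal F$ be the family of supports of the circuits $x$ with $\|x\|_\infty=1$ and $\|x\|_1\le2g$. The nonzero entries of such a circuit are at least $1/\Delta$ in absolute value.

The functional $x\mapsto x_i$ has norm at most $1/g$ on $(V,\|\cdot\|_1)$. By the Hahn–Banach theorem, there is a vector $y^i$ with $\|y^i\|_\infty\le1/g$ and $(y^i)^Tx=x_i$ for all $x\in V$.

Fix a circuit $x$ as above. Let the random vector $u$ equal $2g\,\mathrm{sign}(x_j)e_j$ with probability $|x_j|/(2g)$ for each $j$, and zero with the remaining probability. Then $(y^i)^Tu$ lies in $[-2,2]$ and has mean $x_i$. Let $\bar u$ be the average of $\tau=\lceil32\Delta^2\ln(4n)\rceil$ independent copies of $u$. By Hoeffding's inequality, with probability at least $1/2$,

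$$|(y^i)^T\bar u-x_i|<\frac1{2\Delta}\quad\text{for all }i.$$Such a $\bar u$ determines the support of $x$. Therefore $|\mathcal F|\le(2n+1)^\tau$.

Every member of $\mathcal F$ has at least $g$ elements. The greedy algorithm thus finds a set of at most $\beta n/g$ coordinates that meets all of them, where $\beta=1+\tau\ln(2n+1)$. The restriction $V'$ of $V$ to the other coordinates is zero or satisfies $g(V')>2g$, because its circuits are circuits of $V$.

Repeating this step reaches the zero space after at most $\beta(n/g)(1+\frac12+\cdots)$ coordinates have been removed. Each removal lowers the dimension by at most one, so $r\le2\beta n/g$. A circuit attaining $g$ has at most $\Delta g\le2\Delta\beta n/r$ nonzero entries. ∎

From now on, $\Gamma=\tilde O(1)$ is an integer with $\Gamma\ge\Delta$ such that every $\Delta$-integral space of dimension $r\ge1$ in $\mathbb R^n$, $n\le N$, has a circuit with at most $\Gamma n/r$ nonzero entries.

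**Lemma 3.1** *(a) The points of an affine space of dimension $r$ in $\mathbb R^n$ have at most $(n+1)^r$ different supports.*

*(b) Let $\mathcal F$ be a family of sets, and let $\mathcal I$ contain each element independently with probability $\rho$. With high probability, every $\mathcal Y\in\mathcal F$ satisfies*

$$\rho|\mathcal Y|\le2|\mathcal Y\cap\mathcal I|+O(\log|\mathcal F|+\log N).$$

**Proof:** The zero coordinates of a point define an affine subspace, which is already defined by at most $r$ of them. They are exactly the coordinates that vanish on that subspace. This proves (a). Part (b) follows from the Chernoff bound $\Pr(|\mathcal Y\cap\mathcal I|<\rho|\mathcal Y|/2)\le\exp(-\rho|\mathcal Y|/8)$ and a union bound. ∎

### 3.2 Elimination and Preconditioning

In this subsection and the next, we assume the hypotheses of Proposition 2.6. A task of size $n$ is *cheap* if it takes $k^{O(1)}\gamma n$ operations.

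Suppose that $F$ has size $n$ and a short program. Since $\gamma\ge K^7$, any submatrix of $F$ can be compressed in $O(\gamma n)$ operations. The same holds for the pivoted tableau (3), once a short program for $G^{-1}$ is known. We always compress after these two operations.

The sampling in the next proof is in the manner of Clarkson [6].

**Lemma 3.2** *Given a short program for a $\Delta$-integral matrix $F$, it is cheap to find a nonsingular submatrix of order $\mathrm{rank}\,F$ and a short program for its inverse.*

**Proof:** If the size $n$ is at most $k^2$, read $F$ and use Gaussian elimination. Otherwise, divide the rows into $k$ groups of at most $\lceil n/k\rceil$ rows. We accumulate pivots and maintain a short program for the pivoted tableau. Its lower right block in (3) is the current Schur complement.

Treat the groups in turn. Let $G$ consist of the rows of the Schur complement that belong to the current group. One product with a Gaussian vector identifies the set $\mathcal Y$ of nonzero columns of $G$. While $\mathcal Y\neq\emptyset$, sample its elements with probability

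$$\rho=\min\{1,\ C(n/k)\ln N/|\mathcal Y|\},$$

where $C$ is a large constant. Apply the lemma recursively to the sampled columns of $G$, pivot on the resulting submatrix, and recompute $G$ and $\mathcal Y$.

After such a pivot, each remaining row of the group is a combination of the rows of the old $G$ that vanishes on the whole sample. A generic combination of these rows has the new set $\mathcal Y$ as its support. Lemma 3.1, applied to the row space of the old $G$, shows that $|\mathcal Y|$ has at least halved. Zero rows remain zero under later pivots. Thus the Schur complement vanishes after $O(k\log N)$ rounds, and the required inverse is a block of the final tableau.

A round costs $O(\gamma n)$ operations plus a recursive call of size $O((n/k)\log N)\le n/\sqrt k$. The recursion has depth at most $2t^2$, and the total size grows by a factor $O(\log^2N)$ per level. The procedure is therefore cheap. ∎

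**Proof of Proposition 2.6(a):** Use Lemma 3.2 to perform the pivot in the proof of Lemma 2.2(a). ∎

For a matrix $M$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, define

$$\delta_\lambda(M)=\sum_j\frac{\sigma_j^2}{\sigma_j^2+\lambda}.$$

We need two standard facts.

*Chebyshev iteration.* Let $H,P_0\succ0$, and suppose that the spectrum of $P_0H$ lies in a known interval with endpoint ratio $\kappa$. Then $O(\sqrt\kappa\log\epsilon^{-1})$ products with $H$ and $P_0$ apply a fixed symmetric matrix $P$ with $(1-\epsilon)H^{-1}\preceq P\preceq H^{-1}$.

*Column sampling.* Put $H_\lambda=\lambda I+MM^T$. The scores $\tau_j=M_j^TH_\lambda^{-1}M_j$ of the columns sum to $\delta_\lambda(M)$. Keep column $j$ independently with probability $p_j\ge\min\{1,C\tau_j\log N\}$, and scale it by $p_j^{-1/2}$. By the matrix Chernoff inequality [24], the resulting matrix $M_{(\lambda)}$ satisfies, with high probability,

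$$\tfrac12H_\lambda\preceq\lambda I+M_{(\lambda)}M_{(\lambda)}^T\preceq2H_\lambda.\tag{7}$$

The next lemma combines the homotopy in $\lambda$ of [27] with recursive preconditioning. Related recursions for dense systems appear in [11].

**Lemma 3.3** *Let $M$ be a diagonal scaling of a $\Delta$-integral matrix of size $n$ that has a short program. Suppose that $\nu=\tilde O(n)$ is known, $\nu\ge n$, and*

$$\delta_\lambda(M)\le\nu/\sqrt\lambda\quad\text{for all }\lambda\ge1.\tag{8}$$

*Then it is cheap to construct a program of length $\tilde O(k^{3/2}K^3n)$ for an approximate inverse of $I+MM^T$.*

**Proof:** We describe a recursion on pairs $(M,\nu)$ that satisfy (8). Taking $\lambda=\|M\|^2$ shows that $\|M\|\le\max\{1,2\nu\}$. So if $\nu\le k$, then $O(k)$ unpreconditioned Chebyshev steps suffice.

Suppose that $\nu>k$. We construct samples satisfying (7) for $\lambda=2^ik$, with $i$ decreasing to zero. We begin at the first such $\lambda\ge4\nu^2$, where the empty sample works. Every sample will have $n_1=O(\nu\log N/\sqrt k)$ columns.

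Given the sample for $\lambda$, put $M'=M_{(\lambda)}^T/\sqrt\lambda$. By (7), $\sigma_j(M')^2\le2\sigma_j(M)^2/\lambda+1$. Hence, for $\lambda'\ge1$,

$$\delta_{\lambda'}(M')\le2\delta_{\lambda\lambda'}(M)+\frac{n_1}{\lambda'}\le\frac{\nu'}{\sqrt{\lambda'}},\qquad n_1\le\nu'=O(\nu\log N/\sqrt k).$$

Compress the submatrix underlying $M'$, and recurse on $(M',\nu')$. With $O(\log N)$ Chebyshev steps, the resulting approximate inverse reaches any prescribed inverse-polynomial accuracy. Substitute it into

$$(\lambda I+M_{(\lambda)}M_{(\lambda)}^T)^{-1}=\lambda^{-1}\big(I-M'^T(I+M'M'^T)^{-1}M'\big).$$

Since $\|M'\|$ is polynomially bounded, this gives a symmetric matrix $P_\lambda$ that is within a constant factor of $H_\lambda^{-1}$ in the semidefinite order.

It follows that $\|[\sqrt\lambda I\ \ M]^TP_\lambda M_j\|^2$ is within a constant factor of the score of column $j$, both for $\lambda$ and for $\lambda/2$. Applying $M^TP_\lambda[\sqrt\lambda I\ \ M]$ to $O(\log N)$ Gaussian vectors estimates all these norms within a constant factor. We can therefore draw the sample for $\lambda/2$, and (8) bounds its number of columns as claimed. At the end, $P_k$ preconditions $I+MM^T$ with condition number $O(k)$, and $O(\sqrt k)$ Chebyshev steps give the approximate inverse.

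It remains to count operations. By (5), the depth is $O(t^2)$. At level $j$ we have $\nu_j=\tilde O(nk^{-j/2})$. For $j\ge1$, the matrix at this level has at most $\nu_j$ rows and $\nu_{j-1}$ columns, so its size is $\tilde O(nk^{(1-j)/2})$.

One application at the top invokes level $j$ at most $\tilde O(k^{j/2})$ times. Each invocation uses $O(k)$ products with that level's matrix or its sample. Summing over the levels gives the stated length. During the construction there are only $\tilde O(1)$ recursive calls, each of which performs $\tilde O(1)$ compressions and applications. ∎

**Proof of Proposition 2.6(b):** Let $\mathcal X$ be the heavier half of $\mathcal E$. The greedy basis of $V$ is the union of the greedy bases of $V|\mathcal X$ and $V_{\mathcal E\setminus\mathcal X}$. Obtain these two spaces from part (a), and recurse. There are $O(\log N)$ levels, each of total size $n$. A last application of (a) gives the tableau $F$ of the greedy basis.

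Consider a nonzero minor $\det F_{\mathcal I\mathcal J}$ of order $j$. Up to sign, it is a product of $j$ successive pivots, each of which is an entry of a tableau. Hence $|\det F_{\mathcal I\mathcal J}|\le\Delta^j$. Exchanging $\mathcal I$ for $\mathcal J$ gives a basis, so $\prod_{\mathcal J}d_i\le\prod_{\mathcal I}d_i$. All minors of $M$ of order $j$ are therefore also bounded by $\Delta^j$. By the Cauchy–Binet formula,

$$\sigma_j^{2j}\le\sum_{|\mathcal I|=|\mathcal J|=j}(\det M_{\mathcal I\mathcal J})^2\le\binom nj^2\Delta^{2j}.$$

Thus $\sigma_j\le3\Delta n/j$. Since $\sum_{j\ge1}\min\{1,a^2/j^2\}\le2a$ for $a>0$, condition (8) holds with $\nu=6\Delta n$. Apply Lemma 3.3 to $M$ and to $M^T$. ∎

We record a consequence. The columns of $Q=\binom{-M}{I}$ span $D^{-1}V$. Let $P$ be an approximate inverse of $Q^TQ=I+M^TM$. Then $\hat\Pi=QPQ^T$ satisfies

$$\tfrac12\Pi\preceq\hat\Pi\preceq\Pi,\tag{9}$$

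where $\Pi$ is the orthogonal projector onto $D^{-1}V$. The range of $\hat\Pi$ is exactly $D^{-1}V$.

### 3.3 Finding Many Circuits

Computing circuits one at a time would be too slow. We instead locate small sets of coordinates that carry many independent kernel vectors, and recurse inside them. The first tool turns a vector of small $\ell_1$-norm into a sparse one.

Call $x$ *admissible* for $V$ if every point of $x+V$ that is integral on some nonbasic set has a common denominator at most $\Delta$. Every point of $V+\mathbb Z^{\mathcal E}$ is admissible, by the tableau equations.

Admissibility is preserved by two operations. The first is restricting the affine space by fixing some coordinates at integer values. The second is projecting it onto a set of coordinates. Both claims follow from the last assertion of Lemma 2.2(a). For the second, lift a point so that it vanishes on the additional nonbasic coordinates.

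**Lemma 3.4** *Given an admissible $x$ with polynomially bounded entries, it is cheap to find a random point $\bar x\in x+V$ such that, for every fixed $\mathcal U\subseteq\mathcal E$,*

$$\mathbb E\|\bar x_{\mathcal U}\|_0\le\beta\big(\|x_{\mathcal U}\|_1+n/k^2\big),\qquad\beta=O(\Delta).\tag{10}$$

**Proof:** We first reduce the dimension by a random walk, as in the partial coloring method of [15].

*The walk.* Let $a_i$ be the integer part of the initial $x_i$. Put $u_i=x_i-a_i$ and $d_i=u_i(1-u_i)$. Let $\mathcal X=\{i:d_i>N^{-6}\}$ and $r=\dim(V|\mathcal X)$. Coordinates outside $\mathcal X$ are frozen.

While $r>n/k^4$, form $\hat\Pi$ as in (9) for the space $V|\mathcal X$ and the weights $d_{\mathcal X}$. Draw a standard Gaussian vector $\zeta$, and put $h=\alpha\hat\Pi\zeta$. If $\|h\|_\infty\le1/2$, add $d_{\mathcal X}\circ h$ to $x_{\mathcal X}$, and update $u$, $d$, $\mathcal X$ and $r$. Each $h_i$ has variance at most $\alpha^2$. We choose $\alpha=\Theta(1/\sqrt{\log N})$ so that a step is rejected with probability at most $1/12$.

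The rejection rule is symmetric, so $x$ is a martingale. It stays in its affine space, and $x_i$ stays in $[a_i,a_i+1]$. Hence $\mathbb E|x_i|$ does not change.

An accepted step multiplies $d_i$ by $(1+(1-u_i)h_i)(1-u_ih_i)\ge1/4$. Averaged over $\pm h$, the change of $\ln d_i$ is at most $-h_i^2/4$. By (9), $\mathbb E\|h\|^2\ge\alpha^2r/4$. By the Cauchy–Schwarz inequality and $\mathbb Eh_i^4=3(\mathbb Eh_i^2)^2$, rejected steps account for at most half of this expectation.

The sum of $\ln d_i$ over the initially unfrozen coordinates thus decreases in expectation by at least $\alpha^2r/32$ per step. It ranges over an interval of length $O(n\log N)$. From any state, the expected number of remaining steps is therefore $O(k^4\log^2N)$. So the walk stops within $O(k^4\log^3N)$ steps with high probability.

*Making the frozen coordinates integral.* Each frozen coordinate is within $2N^{-6}$ of an integer. Take a basis adapted to $\mathcal X$. Round the frozen nonbasic coordinates, and adjust the basic ones so as to stay in the affine space. Call the result $x'$. By Lemma 2.2(c), $\|x'-x\|_\infty\le2N^{-4}$.

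The projection on $\mathcal E\setminus\mathcal X$ is admissible, so all frozen coordinates of $x'$ have denominator at most $\Delta$. Each lies at distance less than $1/\Delta$ from an integer, and so it is an integer. It follows that $x'$ is admissible for $V'=\{v\in V:v_{\mathcal E\setminus\mathcal X}=0\}$. This space has dimension $r\le n/k^4$, and its tableaux are those of $V|\mathcal X$ with zero rows added.

*The recursion.* If $r=0$, return $x'$. Its nonzero entries are at least $1/\Delta$ in absolute value, so (10) holds.

Otherwise $n\ge k^4$. Sample $\mathcal I\subseteq\mathcal E$ at rate $1/k$, and apply the procedure to $x'_{\mathcal I}$ and $V'_{\mathcal I}$. Lift the result to a point $\bar x\in x'+V'$, using a basis adapted to $\mathcal E\setminus\mathcal I$. Lemma 3.1 applies to all points of $x'+V'$ simultaneously, and gives

$$\|\bar x_{\mathcal U}\|_0\le2k\|\bar x_{\mathcal U\cap\mathcal I}\|_0+O(kr\log N).$$

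If the recursive call satisfies (10) with constant $\beta'$, taking expectations gives (10) with $\beta=O(\beta')$. Since $|\mathcal I|\le2n/k$, the depth is $O(t^2)$. Hence $\beta=O(\Delta)$, and the procedure is cheap. ∎

The next lemma is the central step. It computes only polylogarithmically many sparse kernel vectors. Proposition 2.5 then forces the union of their supports to carry a space of large dimension.

**Lemma 3.5** *Suppose that $r=\dim V\ge k^2/2$ and $n\le\Lambda r$, where $\Lambda=\tilde O(1)$. Put $p=r/k$. It is cheap to find $\mathcal X\subseteq\mathcal E$ with*

$$|\mathcal X|=\tilde O(\Lambda^2p),\qquad\dim(V|\mathcal X)\ge p/8.$$

**Proof:** Take integers $h=\Theta(\Gamma\log N)$ and $\ell=\Theta(h\beta\Gamma\Lambda)$ with large implied constants, where $\beta$ is as in (10). Fix a basis, and sample $\mathcal S\subseteq\mathcal N$ at rate $1/k$. With high probability, $p/2\le|\mathcal S|\le2p$.

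Let $b^1,\dots,b^h$ have independent random signs on $\mathcal S$ and zeros elsewhere, and regard them as the rows of an $h\times|\mathcal S|$ matrix. A random sign vector in $\mathbb R^h$ lies in a given subspace of dimension $j$ with probability at most $2^{j-h}$. A union bound therefore shows that, with high probability,

$$\text{every set of at most }2\Gamma\text{ columns of this matrix is independent.}\tag{11}$$

For each $b=b^a$ we approximately minimize

$$\phi(x)=\ell^2\|x_{\mathcal S}\|_1+\|x_{\mathcal E\setminus\mathcal S}\|_1\quad\text{over }b+V.$$

*A comparison point.* Let $\mathcal Y$ be the set of nonbasic indices that lie in the support of no circuit with at most $\ell$ nonzero entries. The space $V|(\mathcal B\cup\mathcal Y)$ has dimension $|\mathcal Y|$, and each of its circuits meets $\mathcal Y$. By Proposition 2.5, $|\mathcal Y|\le\Gamma n/\ell$.

For each $j\in\mathcal N\setminus\mathcal Y$, fix a circuit $g^j$ with $g^j_j=1$ and $\|g^j\|_0\le\ell$, independently of $\mathcal S$. Put

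$$x^*=b-\sum_{j\in\mathcal S\setminus\mathcal Y}b_jg^j.$$

The entries of $g^j$ are bounded by $\Delta$. Given that $j\in\mathcal S$, any other index lies in $\mathcal S$ with probability at most $1/k$. Using also the independence of the signs, we obtain

$$\mathbb E\|x^*\|_1\le p\ell\Delta,\qquad
\mathbb E\|x^*_{\mathcal S}\|_1\le p\Big(\frac{\Gamma\Lambda}\ell+\frac{\ell\Delta}k\Big),\qquad
\mathbb E\|x^*-b\|^2\le p\ell\Delta^2.$$

By (5), $\mathbb E\phi(x^*)=O(p\ell\Gamma\Lambda)$.

*Minimization.* Replace each $|x_i|$ in $\phi$ by $\sqrt{x_i^2+k^{-4}}$. The resulting convex function $\tilde\phi$ exceeds $\phi$ by at most $\ell^2n/k^2\le p$, and its gradient has Lipschitz constant $L=\ell^2k^2$. Take $\hat\Pi$ from (9) with unit weights. Starting from $b$, perform $k^3$ steps

$$x\leftarrow x-L^{-1}\hat\Pi\nabla\tilde\phi(x).$$

This is gradient descent on $b+V$ in a Euclidean norm whose square lies between $\|\cdot\|^2$ and $2\|\cdot\|^2$. The objective decreases at each step, and the standard estimate gives

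$$\tilde\phi(x)\le\tilde\phi(x^*)+L\|x^*-b\|^2/k^3.$$

Consequently $\mathbb E\phi(x)=O(p\ell\Gamma\Lambda)$.

*Rounding.* The point $x$ is admissible because $b$ is integral. Lemma 3.4 gives $\bar x^a\in b^a+V$ with

$$\mathbb E\|\bar x^a\|_0=O(\beta p\ell\Gamma\Lambda),\qquad
\mathbb E\|\bar x^a_{\mathcal S}\|_0=O(\beta p\Gamma\Lambda/\ell).$$

Let $\mathcal X$ be the union of $\mathcal S$ and the supports of all the $\bar x^a$. Let $\mathcal S'\subseteq\mathcal S$ be the set on which all the $\bar x^a$ vanish. By Markov's inequality and the choice of $\ell$, with probability at least $1/2$ we have both $|\mathcal X|=O(\ell^2p)$ and $|\mathcal S'|\ge p/4$.

*The dimension.* Each vector $b^a-\bar x^a$ belongs to $V$ and is supported in $\mathcal X$. Hence the $\Delta$-integral space $V'=(V|\mathcal X)_{\mathcal S'}$ contains every $b^a_{\mathcal S'}$. By (11), $V'^\perp$ has no nonzero vector with at most $2\Gamma$ nonzero entries. Proposition 2.5, applied to $V'^\perp$, gives $\dim V'^\perp<|\mathcal S'|/2$. Therefore

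$$\dim(V|\mathcal X)\ge\dim V'\ge|\mathcal S'|/2\ge p/8.$$

Both conclusions can be checked by Proposition 2.6(a), so $O(\log N)$ trials suffice. ∎

**Proof of Proposition 2.6(c):** We use a recursion on spaces of dimension $r\ge1$ with $n/r=\tilde O(1)$. If $r<k^2$, return the circuit defined by one column of the tableau.

Otherwise, find a set $\mathcal X$ by Lemma 3.5, restrict the space to the other coordinates, and repeat while the dimension is at least $r/2$. Each round lowers the dimension by at least $\dim(V|\mathcal X)$ and by at most $|\mathcal X|$. We thus obtain $O(k)$ disjoint sets $\mathcal X_i$ with

$$\sum_i|\mathcal X_i|\ge r/2,\qquad
|\mathcal X_i|\le r/\sqrt k,\qquad
|\mathcal X_i|\le\tilde O(1)\dim(V|\mathcal X_i).$$

Recurse on each $V|\mathcal X_i$.

The depth is at most $2t^2$, so the ratio $n/r$ remains $\tilde O(1)$. The sets at each level are disjoint, and so the whole procedure is cheap. The leaves have total dimension at least $\dim V/\tilde O(1)\ge\dim V/k$, and each has dimension less than $k^2$. There are therefore at least $\dim V/k^3$ leaves. ∎

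### 3.4 Compressing a Tableau

Assume H$(2K^l,\gamma)$. The following procedure compresses a $\Delta$-integral $m\times n$ matrix $F$ of size at most $2K^{l+1}$.

**Compression Algorithm**

**Start:** Transpose $F$ if necessary, so that $m\ge n$. If $n\le K^2$, read the columns and stop. Otherwise put $s=\lfloor n/(2K)\rfloor$.

1. Sample a set $\mathcal I$ of rows at rate $s/m$. Compress $F_{\mathcal I,\cdot}$ recursively. Set $\mathcal J=\{1,\dots,n\}$.
2. **While** $|\mathcal J|\ge s$ **do**

   (a) Choose $\mathcal J'\subseteq\mathcal J$ with $|\mathcal J'|=s$. Compress $F_{\mathcal I\mathcal J'}$ by the hypothesis, computing its products with the program from step 1.

   (b) Apply Proposition 2.6(c) to $\ker[I\ F_{\mathcal I\mathcal J'}]$.

   (c) For each circuit found, let $z\ne0$ be its part in $\mathcal J'$, extended by zeros to $\mathbb R^n$. Choose $j$ with $z_j\ne0$, set $z^j=z/z_j$, and remove $j$ from $\mathcal J$.
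3. Let $Y$ be the matrix with columns $Fz^j$, $j\notin\mathcal J$. Recover its rows that have at most $K^3$ nonzero entries, as described below. Let $\mathcal H$ be the set of rows not recovered.
4. Compress $F_{\mathcal H,\cdot}$ and $F_{\cdot,\mathcal J}$ recursively.

**end**

**Proof of Proposition 2.7:** With high probability, $|\mathcal I|\le2s$. The space in step 2(b) then has dimension $s$ and at most $3s\le2K^l$ coordinates, so both the hypothesis and Proposition 2.6(c) apply. Each round removes at least $s/k^3$ indices. Hence there are at most $nk^3/s=O(Kk^3)$ rounds. The circuits found in one round are disjoint, and therefore

$$\sum_{j\notin\mathcal J}\big(\|z^j\|_0+\|F_{\mathcal I,\cdot}z^j\|_0\big)\le3k^3n.\tag{12}$$

*Sparsity of $Y$.* By Lemma 3.1(a), the vectors $Fz$ with $\|z\|_0=h$ have at most $n^h(m+1)^h$ supports. Applying Lemma 3.1(b) for each $h$, we find that all $z$ simultaneously satisfy

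$$(s/m)\|Fz\|_0\le2\|F_{\mathcal I,\cdot}z\|_0+O(\|z\|_0\log N).$$

With (12), this gives $\mathrm{nnz}(Y)=O(Kk^3m\log N)\le K^2m$. So at most $m/K$ rows of $Y$ have more than $K^3$ nonzero entries.

*Recovery of the other rows.* We use standard hashing. Partition the column indices of $Y$ randomly into $2K^3$ classes. For each class, multiply $Y$ by three vectors supported on it, with $j$th entries $1$, $j$ and $\zeta_j$, where $\zeta$ is Gaussian. Each of these products requires one product with $F$.

Suppose that a row returns $(a,aj,a\zeta_j)$ for some $a\ne0$ and some $j$ in the class. Then, almost surely, $a$ is its only nonzero entry in that class, and it lies in position $j$. In a row with at most $K^3$ nonzero entries, each of them is alone in its class with probability at least $1/2$. Thus $O(\log N)$ partitions recover all such rows. One more Gaussian product identifies the rows that have been recovered completely. In particular, $|\mathcal H|\le m/K$.

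*The program.* Let $Z$ have columns $z^j$ for $j\notin\mathcal J$, and unit columns for $j\in\mathcal J$. Apart from $j$, the support of $z^j$ contains only indices that are removed in later rounds or never. Thus $Z$ is unit triangular after reordering, and $\mathrm{nnz}(Z)=O(k^3n)$ by (12).

To compute $Fv$, solve $Zu=v$. On the rows outside $\mathcal H$, use the identity

$$Fv=F_{\cdot,\mathcal J}u_{\mathcal J}+Yu_{\{1,\dots,n\}\setminus\mathcal J}.$$

On $\mathcal H$, use the program for $F_{\mathcal H,\cdot}$. Reversing these steps evaluates $F^T$. Apart from the recursive programs, the length is $O(K^2(m+n))$.

*The cost.* In each of the three recursive calls of steps 1 and 4, the product of the dimensions is at most $mn/K$. Since $K^t\ge N$, this recursion has at most $3^{2t+1}$ nodes. Each node makes $O(K^3\log N)$ products with the original matrix or its transpose. By (5), the total is at most $K^4$, and the final program is short.

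Step 2 makes no products with the original matrix. At each node it costs

$$O(Kk^3)\cdot\big(O(K^7n)+k^{O(1)}\gamma s\big)\le\big(K^{O(1)}+k^{O(1)}\gamma\big)n$$

operations. The remaining work is $K^{O(1)}$ times the size of the original matrix. ∎

### 3.5 Results for the IP Algorithm

**Lemma 3.6** *Algorithm IP preserves feasibility, positivity and (6). Step 3 takes $O(\log(2n\Delta))$ inner iterations.*

**Proof:** By (4) and step 4, $[I\ M]h_x=0$. Hence $Dh_x\in\ker A$, while $D^{-1}h_s\in(\ker A)^\perp$. Feasibility is thus preserved, and $h_x^Th_s=0$.

By (6), $\|u\|\le0.35\sqrt{4\mu/3}$, and so $\|h_x+h_s\|\le0.45\sqrt\mu$. The relative change of any $x_i$ or $s_i$ is then at most $0.45\sqrt{4/3}<1$. The new products are

$$x^+\circ s^+=\sigma\mu e-\sqrt{x\circ s}\circ(f,0)+h_x\circ h_s.$$

Their distance from $\sigma\mu e$ is at most $(0.04\sqrt{5/4}+0.45^2/2)\mu<\sigma\mu/4$.

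Finally, $W\succeq I$ and $\|M\|\le3\Delta n$, and each inner iteration halves the error in the $W$-norm. This gives the iteration bound. ∎

**Proof of Theorem 2.8:** We embed (1) in a problem with a known starting point, run Algorithm IP, and identify the optimal face as in [16].

*The auxiliary problem.* For every basis $B$ of $A$, the matrix $B^{-1}$ is a block of a tableau of $\ker[I\ A]$. Thus (1) has primal and dual optimal solutions $x^*$ and $y^*$ with entries bounded by $m\Delta U$. Put $R=n\Delta\lceil U\rceil+1$, and consider

$$\min\ c^Tx+Re^T(x^++x^-)\quad\text{s.t.}\quad Ax+x^+-x^-=b,\quad0\le x\le2Re,\quad0\le x^\pm\le2R^{10}e.$$

Since $A^Ty^*\le c$, the objective is at least $b^Ty^*+e^T(x^++x^-)$. The point $(x^*,0,0)$ attains $b^Ty^*$. Every optimal solution therefore has $x^\pm=0$ and solves (1).

Adding slacks for the upper bounds gives a standard-form problem with $\bar n\le6n$ variables. Its kernel is

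$$\bar V=\{(v,-v):v\in\ker[A\ I\ {-I}]\}.$$

Duplicating a column up to sign changes the tableaux only by signs and by adding copied or unit columns. Duplicating a coordinate is the same operation on the orthogonal complement. Hence $\bar V$ is $\Delta$-integral. One of its tableaux consists of the row blocks $[A\ {-I}]$, $-[A\ {-I}]$ and $I$, and it can be compressed from $O_\Delta(n^\eta)$ products with $A$ and $A^T$. The primal and dual affine spaces both contain integer points, so their points are admissible.

*The starting point.* Take $x=Re$ and $x^\pm=R^{10}e\pm(b-RAe)/2$, and put $\mu=R^{20}$. For a variable with cost $\hat c_i$ and upper bound $2\hat u_i$, take the dual slack $\hat c_i+\mu/\hat u_i$. For its upper-bound slack variable, take $\mu/\hat u_i$. This point is primal and dual feasible. Since $\|b-RAe\|_\infty\le2R^2$, each complementarity product is within $2R^{-8}\mu$ of $\mu$. Hence (6) holds.

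*Termination.* Run Algorithm IP with $\mu_*=(2\bar n\Delta)^{-3}$, and let $(x,s)$ now denote the final iterate of the auxiliary problem. Let $\mathcal P$ be the set of coordinates that are positive in some primal optimal solution. By strict complementarity [25], every other coordinate is positive in some optimal dual slack.

Both optimal faces are bounded, because both problems are strictly feasible. By admissibility, the positive entries of their vertices are at least $1/\Delta$. Every optimal pair $(\hat x,\hat s)$ satisfies

$$x^T\hat s+s^T\hat x=x^Ts\le2\bar n\mu.$$

Together with (6), this gives

$$x_i\ge\frac1{3\bar n\Delta}\quad(i\in\mathcal P),\qquad x_i\le2\bar n\Delta\mu\quad(i\notin\mathcal P).$$

These two ranges are disjoint, so they identify $\mathcal P$.

Take a basis adapted to $\mathcal P$. Set the nonbasic coordinates outside $\mathcal P$ to zero, and recompute the basic ones. The basic coordinates outside $\mathcal P$ depend only on those just set to zero. They therefore agree with those of an optimal solution, and vanish. The coordinates in $\mathcal P$ change by at most $2\bar n^2\Delta^2\mu<1/(3\bar n\Delta)$, and so remain positive. The resulting point is feasible and supported in $\mathcal P$. Hence it is optimal.

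*The cost.* There are $O(\sqrt n\log R)$ outer iterations. By Proposition 2.6 and Lemma 3.6, with $t$ chosen for the exponent $\eta/2$, their total cost is $O_\Delta(n^{3/2+\eta}\log U)$. Feasibility, positivity and (6) can be checked after each iteration. An iteration that fails this check or exceeds its operation bound is repeated, so the probability of failure does not grow with $U$. ∎

## 4 Concluding Remarks

The analysis in [17] controls the number of inner iterations through a condition number of $A$, and it uses a graph to make those iterations inexpensive. We have shown that bounded subdeterminants suffice for both purposes. The basis, its inverse and a preconditioner of constant quality can all be computed with almost linearly many operations.

These are asymptotic results in exact arithmetic. The exponent of $\Delta$ grows very quickly as $\eta$ decreases, and we make no claim about bit complexity, numerical stability or practical speed.

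Two questions remain open. The first is whether Theorem 2.4 extends to real matrices whose circuits merely have bounded ratios of entries. Proposition 2.5 already holds for them, and Lemma 3.4 is the only step in the proof of that theorem that needs integrality. The second is whether the factor $\sqrt n$ in Theorem 2.8 can be removed, as it has been for network flows [4].
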